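# The Exact Range of Primal-Dual Instability in Convex Optimization

Claude

*Autonomous unpublished manuscript*

The stability theorem of Azé and Rahmouni for the duality scheme of a convex function $F$ on $X\times U$ requires a qualification condition and a coercivity condition, both uniform along a slice convergent sequence. We determine what happens without uniformity. If $U$ is infinite dimensional and $X$ lacks the Schur property, the limits of the primal functionals, of the dual functionals and of the optimal values can be prescribed together, at every $F$, subject only to three elementary constraints. The remaining pairs of normed spaces are settled when $F$ itself satisfies both conditions. For such limits, nonzero Banach spaces and monotone sequences of even functions, primal stability holds exactly when $U$ has no infinite dimensional separable quotient. In the same setting, dual stability holds exactly when $X$ has no infinite dimensional subspace with separable dual.

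## 1. Introduction and notations

In finite dimensions, the operations of convex analysis preserve epi-convergence once the limit satisfies a qualification condition [16]. The same holds in Banach spaces for Attouch–Wets convergence ([3], [6]). For the weaker slice convergence, which is Mosco convergence in reflexive spaces, stability theorems use conditions that are uniform along the sequence ([4], [11], [14], [18]). In particular, Azé and Rahmouni [4, Theorem 3.2] obtained the convergence of both the primal and the dual functionals from uniform qualification and equi-coercivity. It is known that conditions on the limit alone do not suffice in general (see [11]). We ask how large the failure can be, and in which spaces it occurs.

In section 2 we find all joint limits of the primal functionals, dual functionals and optimal values. The construction needs neither separability nor completeness, and a variant of it respects the form of Fenchel duality. Section 3 treats monotone sequences, such as those produced by Galerkin and penalty methods. There the answer depends on whether the functions are even, and one case is equivalent to the separable quotient problem. Section 4 gives examples. The use of weak\* null and weakly null sequences to separate modes of convergence is classical, see [8], and nested sequences of convex sets were studied in [7]. To our knowledge, Theorems 2.5, 2.6, 3.3 and 3.4 are new.

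All spaces are real and normed, products carry the maximum norm, and $B$ denotes a closed unit ball. We write $i_C$ and $\sigma_C$ for the indicator and support functions of $C$. The class $\Gamma_0(E)$ consists of the proper lower semicontinuous convex functions on $E$. On a dual space we require weak\* lower semicontinuity and take conjugates on the predual. The set $\liminf C_n$ consists of the norm limits of sequences with $z_n\in C_n$ for large $n$. By [5] (see also [4, section 1]), slice convergence and dual slice convergence, both written $G_n\to G$, are characterized by

$$\operatorname{epi}G\subset\liminf\operatorname{epi}G_n\quad\text{and}\quad\operatorname{epi}G^*\subset\liminf\operatorname{epi}G_n^*.\tag{1}$$

Set $V=X^*$ and $Y=U^*$. The *primal* and *dual functionals* of $F\in\Gamma_0(X\times U)$ are

$$f=F(\cdot,0),\qquad d=F^*(0,\cdot).$$

Those of $F_n$ are denoted by $f_n$ and $d_n$. One always has

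$$f^*(v)\le F^*(v,y),\qquad d^*(u)\le F(x,u),\qquad \inf f\ge-\inf d.\tag{2}$$

If $d$ is proper, $\operatorname{epi}d^*$ is the closure of the projection of $\operatorname{epi}F$ on $U\times\mathbb R$. We call $F$ *regular* if there are $r\ge s>0$ and $c\in\mathbb R$ such that

- **(Q)** for each $u\in sB_U$ there is $x\in rB_X$ with $F(x,u)\le c$;
- **(Q\*)** for each $v\in sB_V$ there is $y\in rB_Y$ with $F^*(v,y)\le c$.

Under (Q), classical duality gives $f^*(v)=\min_yF^*(v,y)$, hence $\inf f=-\inf d$.

A sequence satisfies one of these conditions *uniformly* if the same constants serve for all large $n$. Up to finitely many terms, the hypotheses of [4, Theorem 3.2] say that both conditions hold uniformly. Indeed, hypothesis (24) there is uniform (Q), and the proof derives uniform (Q\*) from it and from the coercivity hypothesis (25). Conversely, (Q\*) gives $f\ge s\|\cdot\|-c$. Thus regularity amounts to imposing the hypotheses of [4] on the limit only.

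A space has the *Schur property* if it has no weakly null sequence of unit vectors. By the Josefson–Nissenzweig theorem [9], the dual of any infinite dimensional normed space has a weak\* null sequence of unit vectors.

## 2. Limits of the primal and dual problems

The first lemma is essentially in [4]. We include its proof in order to separate the two hypotheses.

**Lemma 2.1.** *Let $F_n\to F$ with $F$ regular.*

*(a) If (Q) holds uniformly, then $f_n\to f$. If also $d_n\to q$, then $\inf f_n\to-\inf q$.*

*(b) If (Q\*) holds uniformly, then $d_n\to d$. If also $f_n\to p$, then $\inf f_n\to\inf p$.*

**Proof.** (a) Let $(x_n,u_n,\alpha_n)\in\operatorname{epi}F_n$ tend to $(x,0,\alpha)$. When $u_n\ne0$, form its convex combination with a point $(x_n',-su_n/\|u_n\|,c)$ supplied by (Q), giving the latter the weight $\|u_n\|/(s+\|u_n\|)$. The second coordinate becomes $0$ and the limit is unchanged. Hence $\operatorname{epi}f\subset\liminf\operatorname{epi}f_n$. The inclusion for the conjugates follows from (1), (2) and $f^*=\min_yF^*(\cdot,y)$.

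Suppose $d_n\to q$. Since $d_n^*\le c$ on $sB_U$, the same averaging gives $\limsup d_n^*(0)\le q^*(0)$, that is, $\liminf(\inf d_n)\ge\inf q$. By (1), $\limsup(\inf d_n)\le\inf q$. Finally $\inf f_n=-\inf d_n$ for large $n$.

(b) Average in $\operatorname{epi}F_n^*$ to get $\operatorname{epi}d\subset\liminf\operatorname{epi}d_n$. The inclusion for the conjugates follows by projecting $\operatorname{epi}F$. The values are treated as in (a), using $f_n^*\le c$ on $sB_V$. □

Given $F_n\to F$, with $F$ regular with constants $s,r,c$, introduce the convex sets

$$K_n=\{u:\ F_n(x,u)\le c+1\text{ for some }x\text{ with }\|(x,u)\|\le r+1\},$$

$$L_n=\{v:\ F_n^*(v,y)\le c+1\text{ for some }y\text{ with }\|(v,y)\|\le r+1\}.$$

Each $L_n$ is weak\* compact, and (1) yields

$$sB_U\subset\liminf K_n,\qquad sB_V\subset\liminf L_n.\tag{3}$$

If $K_n$ (resp. $L_n$) contains a fixed ball centred at $0$ for large $n$, then (Q) (resp. (Q\*)) holds uniformly. Part (a) below is well known, see [4, Remark 2.10], and part (b) is in the spirit of [8].

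**Lemma 2.2.** *Let $F_n\to F$ with $F$ regular.*

*(a) If $\dim U<\infty$, then (Q) holds uniformly.*

*(b) If (Q\*) does not hold uniformly, there are indices $n_j\uparrow\infty$ and a weakly null sequence of unit vectors $e_j\in X$ with*

$$\sigma_{L_{n_j}}(e_j)\le2^{-j}.\tag{4}$$

*In particular, (Q\*) holds uniformly when $X$ has the Schur property.*

**Proof.** (a) Take a simplex in $sB_U$ with $0$ in its interior, and approximate its vertices by points of $K_n$.

(b) Choose $n_j$ with $L_{n_j}\neq\emptyset$ and $2^{-j}B_V\not\subset L_{n_j}$. Weak\* separation gives (4). By (3), $\limsup\langle e_j,v\rangle\le0$ for every $v\in sB_V$, so $(e_j)$ is weakly null. □

We turn to the constructions. A sequence of sets $(M_n)$ is *close to* $C$ if, for some constant $\kappa$,

$$M_n\subset (C\cap\kappa nB)+\kappa n^{-2}B\quad\text{for all }n.$$

It *approximates* $C$ if moreover $C\subset\liminf M_n$. Put

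$$\Delta\big((z,\alpha),(z^*,\beta)\big)=\langle z,z^*\rangle-\alpha-\beta.$$

If $(M_n)$ is close to $\operatorname{epi}G$ and $(M_n')$ is close to $\operatorname{epi}G^*$, Fenchel's inequality gives

$$\Delta\le O(1/n)\quad\text{on }M_n\times M_n'.\tag{5}$$

The next lemma replaces the diagonal arguments that are available in separable spaces.

**Lemma 2.3.** *Let $(\lambda_n)\subset E^*$ be a pointwise null sequence of unit functionals, and let $C_j\subset E\times E_j$, $1\le j\le k$, be nonempty convex sets. There is a pointwise null sequence of unit functionals $\ell_n\in\operatorname{span}\{\lambda_i\}$ such that each $C_j$ is approximated by subsets of $\ker\ell_n\times E_j$. Every subsequence of $(\ell_n)$ has the same property.*

**Proof.** Functionals act on $E\times E_j$ through the first coordinate. If $W\subset E^*$ is a finite dimensional subspace, then $\operatorname{dist}(\lambda_i,W)\ge1/3$ for large $i$. Otherwise nearest points in $W$ would have a cluster point of norm at least $2/3$, while pointwise convergence would bound this norm by $1/3$.

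We may thus select $k+1$ of the $\lambda_i$, with $i\ge n$, each at distance at least $1/3$ from the span of the preceding ones. Call their span $W_n$. Unit vectors of $W_n$ have coefficients bounded by $3\cdot4^k$, so any sequence of unit vectors $\ell_n\in W_n$ is pointwise null.

Fix $z_j\in C_j$ and set $D_j=(C_j-z_j)\cap B$. By the Borsuk–Ulam theorem there is a unit vector $\ell_n\in W_n$ with

$$\sigma_{D_j}(\ell_n)=\sigma_{D_j}(-\ell_n)=:a_{j,n}\qquad(1\le j\le k).$$

Pass to a subsequence along which $a_{j,n}\to a_j$ for every $j$.

Suppose $a_j>0$. For large $n$ there are $z_n^\pm\in z_j+D_j$ with $\pm\ell_n(z_n^\pm)\ge a_j/2$. If $z\in C_j$, then $\ell_n(z)\to0$, so one of the segments $[z,z_n^\pm]$ meets $\{\ell_n=0\}$ at a point tending to $z$. Hence the sets $C_j\cap nB\cap\{\ell_n=0\}$ approximate $C_j$.

Suppose $a_j=0$. By convexity, $\ell_n\to0$ uniformly on bounded subsets of $C_j$. Along a further subsequence, $|\ell_n|\le n^{-2}$ on $C_j\cap nB$. Choose $b_n\in2B_E$ with $\ell_n(b_n)=1$, and take the images of $C_j\cap nB$ under $z\mapsto z-\ell_n(z)(b_n,0)$.

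Both arguments remain valid along subsequences. □

By moving points along $b_n$, we may also give $\ell_n$ any prescribed values of order $O(n^{-2})$ on the approximating sets.

**Lemma 2.4.** *Let $S\subset Z\times\mathbb R$ and $T\subset Z^*\times\mathbb R$ be nonempty bounded sets with $\Delta\le\eta$ on $S\times T$. There is $G\in\Gamma_0(Z)$ such that $G$ and $G^*$ are bounded on bounded sets and*

$$S\subset\operatorname{epi}G,\qquad T+(0,\eta)\subset\operatorname{epi}G^*.$$

**Proof.** If $S\subset RB$, take

$$G(z)=\sup_{(z^*,\beta)\in T}\big(\langle z,z^*\rangle-\beta\big)-\eta+\max(0,\|z\|-R)^2.\qquad\square$$

We call $(p,q,m)\in\Gamma_0(X)\times\Gamma_0(Y)\times\mathbb R$ a *limit triple* of $F$ if some sequence $F_n\to F$ satisfies

$$f_n\to p,\qquad d_n\to q,\qquad\inf f_n\to m.$$

The main theorem describes these triples.

**Theorem 2.5.** *Let $X,U$ be normed spaces and $F\in\Gamma_0(X\times U)$. Every limit triple of $F$ satisfies*

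$$p\ge f,\qquad q\ge d,\qquad-\inf q\le m\le\inf p.\tag{6}$$

*(a) If $\dim U=\infty$ and $X$ lacks the Schur property, every triple satisfying (6) is a limit triple.*

*Assume in (b)–(d) that $F$ is regular.*

*(b) If $\dim U=\infty$, the limit triples of the sequences satisfying (Q\*) uniformly are exactly the $(p,d,\inf p)$ with $p\ge f$. If $X$ has the Schur property, there are no others.*

*(c) If $X$ lacks the Schur property, the limit triples of the sequences satisfying (Q) uniformly are exactly the $(f,q,-\inf q)$ with $q\ge d$. If $\dim U<\infty$, there are no others.*

*(d) If $\dim U<\infty$ and $X$ has the Schur property, the only limit triple is $(f,d,\inf f)$.*

*In (a)–(c), each $F_n$ and $F_n^*$ can be taken bounded on bounded sets. Each $F_n$ is then regular and has no duality gap.*

**Proof.** By (1), we may pass to the limit in $f_n(x_n)+F_n^*(v_n,y_n)\ge\langle x_n,v_n\rangle$ to get $p(x)\ge\langle x,v\rangle-F^*(v,y)$ for all $x,v,y$. Hence $p\ge f$, and likewise $q\ge d$. Moreover $\limsup(\inf f_n)\le\inf p$ and $\limsup(\inf d_n)\le\inf q$. With (2), this proves (6).

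(a) Apply Lemma 2.3 to a weak\* null sequence of unit vectors of $Y$, and to a weakly null sequence of unit vectors of $X$, regarded as functionals on $V$. We obtain unit vectors $w_n\in Y$, $e_n\in X$, and

- approximations $A_n$ of $\operatorname{epi}F$ and $Q_n'$ of $\operatorname{epi}q^*$ on which $\langle u,w_n\rangle=-n^{-2}$;
- approximations $A_n'$ of $\operatorname{epi}F^*$ and $P_n'$ of $\operatorname{epi}p^*$ on which $\langle e_n,v\rangle=-n^{-2}$.

Put $P_n=\operatorname{epi}p\cap nB$, $Q_n=\operatorname{epi}q\cap nB$ and $t=n^5$. Omitting the index $n$ on the left, define

$$\begin{aligned}
S^1&=A_n,&T^1&=A_n',\\
S^2&=\{(x,0,\alpha):(x,\alpha)\in P_n\},&T^2&=\{(0,y,\beta):(y,\beta)\in Q_n\},\\
S^3&=\{(te_n,u,\alpha):(u,\alpha)\in Q_n'\},\quad&T^3&=\{(v,tw_n,\beta):(v,\beta)\in P_n'\},\\
S^4&=\{(te_n,0,m)\},&T^4&=\{(0,tw_n,-m)\}.
\end{aligned}$$

We claim that $\Delta\le O(1/n)$ on every $S^i\times T^j$. The following table records the reason in each case.

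$$\begin{array}{c|cccc}
&T^1&T^2&T^3&T^4\\\hline
S^1&F&F&-&-\\
S^2&F&F&p&m\\
S^3&-&q&-&-\\
S^4&-&m&-&m
\end{array}\tag{7}$$

At an entry $F$, $p$ or $q$, apply (5) to that function, noting that $S^2\subset\operatorname{epi}F$ and $T^2\subset\operatorname{epi}F^*$ by (6). At an entry $-$, the expression $\Delta$ contains $t\langle u,w_n\rangle$ or $t\langle e_n,v\rangle$, or both. Each equals $-n^3$, and the other terms are $O(n^2)$. At the three entries $m$, it equals $m-\alpha$, $-m-\beta$ and $0$, which are nonpositive by (6).

For large $n$, let $F_n$ be given by Lemma 2.4 for $\bigcup S^i$, $\bigcup T^j$ and $\eta_n=O(1/n)$. Using (1) and (2), we conclude as follows.

- The sets $S^1,T^1$ give $F_n\to F$.
- The sets $S^2,T^3$ give $f_n\to p$.
- The sets $T^2,S^3$ give $d_n\to q$.
- The sets $S^4,T^4$ give $m-\eta_n\le\inf f_n\le m$.

(b) Keep only $S^1,S^2,T^1,T^3$, now with $A_n'=\operatorname{epi}F^*\cap nB$ and $P_n'=\operatorname{epi}p^*\cap nB$. The corresponding entries of (7) do not use $e_n$. We get $F_n\to F$ and $f_n\to p$, and $T^1$ shows that (Q\*) holds uniformly. The remaining assertions follow from Lemmas 2.1(b) and 2.2(b).

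(c) Keep only $S^1,S^3,T^1,T^2$, with $A_n=\operatorname{epi}F\cap nB$ and $Q_n'=\operatorname{epi}q^*\cap nB$. Now $w_n$ is not used. We get $F_n\to F$, $d_n\to q$ and uniform (Q), and we apply Lemmas 2.1(a) and 2.2(a).

(d) This follows from Lemmas 2.1 and 2.2. □

The same freedom persists when the approximations must keep the Fenchel form $F(x,u)=g(x)+h(x+u)$, for which $f=g+h$ and $d=g^*(-\,\cdot)+h^*$.

**Theorem 2.6.** *Let $X$ be an infinite dimensional normed space and let $g,h,p\in\Gamma_0(X)$ satisfy $p\ge g+h$. There are continuous convex functions $g_n\to g$ and $h_n\to h$ with $g_n+h_n\to p$.*

*Suppose moreover that $X$ lacks the Schur property, that $q\in\Gamma_0(X^*)$ satisfies $q\ge g^*(-\,\cdot)+h^*$, and that $-\inf q\le m\le\inf p$. Then one can also ensure*

$$g_n^*(-\,\cdot)+h_n^*\to q,\qquad\inf(g_n+h_n)\to m.$$

**Proof.** We begin with the second assertion. Lemma 2.3 gives $w_n\in X^*$ for the epigraphs of $g,h,p,q^*$, and $e_n\in X$ for those of $g^*,h^*,p^*,q$. Pass to a subsequence of $(w_n)$ so that $|\langle e_n,w_n\rangle|\le n^{-3}$. Changing $e_n$ by $O(n^{-3})$, and the approximating sets by $O(n^{-2})$, we may assume $\langle e_n,w_n\rangle=0$. Let $t=n^5$.

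Start with an approximation of $\operatorname{epi}p$ on which $w_n$ vanishes. Each of its points $(x,\alpha)$ is within $O(n^{-2})$ of a point $(x',\alpha')\in\operatorname{epi}p$ of norm $O(n)$. Put $\gamma=h(x')$. Since $g$ and $h$ have continuous affine minorants, $\gamma=O(n)$. Also $(x',\gamma)\in\operatorname{epi}h$ and $(x',\alpha'-\gamma)\in\operatorname{epi}g$. Move $x$ by $O(n^{-4})$ so that $t\langle x,w_n\rangle=\gamma$. This produces an approximation $P_n$ of $\operatorname{epi}p$ for which

$$\tilde S=\{(x,t\langle x,w_n\rangle):(x,\alpha)\in P_n\},\qquad S^2=\{(x,\alpha-t\langle x,w_n\rangle):(x,\alpha)\in P_n\}$$

are close to $\operatorname{epi}h$ and $\operatorname{epi}g$ respectively. In the same way there is an approximation $Q_n$ of $\operatorname{epi}q$ for which

$$\tilde T=\{(y,t\langle e_n,y\rangle):(y,\beta)\in Q_n\},\qquad T^2=\{(-y,\beta-t\langle e_n,y\rangle):(y,\beta)\in Q_n\}$$

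are close to $\operatorname{epi}h^*$ and $\operatorname{epi}g^*$ respectively.

To define $h_n$, take approximations $H_n$ of $\operatorname{epi}h$ and $H_n'$ of $\operatorname{epi}h^*$ on which $w_n$ and $e_n$, respectively, equal $-n^{-2}$. Consider

$$H_n\cup\tilde S\cup\{(te_n,0)\}\qquad\text{and}\qquad H_n'\cup\tilde T\cup\{(tw_n,0)\}.$$

A pair involving $(te_n,0)$ or $(tw_n,0)$ has $\Delta=0$ or $\Delta\le O(n)-n^3$. All other pairs are covered by (5). Lemma 2.4 gives $h_n\to h$.

To define $g_n$, let $S^1$ approximate $\operatorname{epi}g$ with $w_n=+n^{-2}$, and let $T^1$ approximate $\operatorname{epi}g^*$ with $e_n=-n^{-2}$. Take $P_n',Q_n'$ as in the proof of Theorem 2.5(a), and set

$$\begin{aligned}
S^3&=\{(te_n-u,\alpha):(u,\alpha)\in Q_n'\},\quad&S^4&=\{(te_n,m)\},\\
T^3&=\{(v-tw_n,\beta):(v,\beta)\in P_n'\},&T^4&=\{(-tw_n,-m)\}.
\end{aligned}$$

Table (7) applies with $g$ in place of $F$. Indeed, the terms in $t^2$ vanish because $\langle e_n,w_n\rangle=0$. At the entries $p$, $q$ and $m$ the terms in $t$ cancel, and the entries $m$ are at most $O(n^{-2})$. At each entry $-$ there is again a term $-n^3$. Lemma 2.4 gives $g_n\to g$.

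Write $f_n=g_n+h_n$ and $d_n=g_n^*(-\,\cdot)+h_n^*$. Adding the bounds obtained for $g_n$ and $h_n$, we find

$$\begin{aligned}
f_n(x)&\le\alpha&&\text{on }P_n,\\
f_n^*(v)\le g_n^*(v-tw_n)+h_n^*(tw_n)&\le\beta+O(1/n)&&\text{on }P_n',\\
d_n(y)&\le\beta+O(1/n)&&\text{on }Q_n,\\
d_n^*(u)\le g_n(te_n-u)+h_n(te_n)&\le\alpha&&\text{on }Q_n'.
\end{aligned}$$

Thus $f_n\to p$ and $d_n\to q$. Finally $f_n(te_n)\le m$ and $d_n(tw_n)\le-m+O(1/n)$, so $\inf f_n\to m$.

For the first assertion, delete $S^3,S^4,T^2,T^4,\tilde T$ and the point $(te_n,0)$, and omit every condition involving $e_n$ or $q$. □

**Remark 2.7.** Taking $p=g+h+1$ shows that, in any infinite dimensional normed space, addition fails to be sequentially slice continuous at *every* pair with proper sum. Hence no hypothesis on the limits alone can replace the uniform condition of [4, Corollary 2.7].

## 3. Monotone approximations

In this section $X$ and $U$ are nonzero Banach spaces, and *separable quotient* means an infinite dimensional one. A normalized basic sequence is *shrinking* if all its bounded block sequences are weakly null. We call it *positively shrinking* if this holds for the bounded block sequences with nonnegative coefficients.

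Besides Rosenthal's $\ell_1$ theorem and the Bessaga–Pełczyński selection principle [9], we use three known facts.

- **(B1)** If $U$ has no separable quotient, every bounded operator from a Banach space into $U$ with dense range is onto [19].
- **(B2)** If $U$ is infinite dimensional and reflexive, or if $U^*$ contains $\ell_1$, then $U$ has a separable quotient (see [2], [13]).
- **(B3)** $X$ contains a shrinking basic sequence if and only if it has an infinite dimensional subspace with separable dual [15, section 1.b].

If $U$ has a separable quotient, we can lift a Markushevich basis of that quotient. This gives a biorthogonal system $(u_k,w_k)$, with $(u_k)$ bounded, such that

$$D_0=\{u:\langle u,w_k\rangle=0\text{ for all large }k\}\ \text{ is dense in }U.\tag{8}$$

A one-sided version of (8) is always available.

**Lemma 3.1.** *(a) If $\dim U=\infty$, there is a sequence $(\ell_k)\subset Y$ such that*

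$$D=\{u:\langle u,\ell_k\rangle\le-1\text{ for all large }k\}$$

*is dense in $U$.*

*(b) If $X$ contains a positively shrinking sequence, there is $(\ell_k)\subset X$ for which the corresponding subset of $V$ is norm dense.*

**Proof.** (a) If $U$ has a separable quotient, use (8) and set $\ell_k=k2^kw_k$. Then $D$ contains $u-\varepsilon\sum2^{-k}u_k$ for all $u\in D_0$ and $\varepsilon>0$.

Otherwise, by (B2), $Y$ is not reflexive and does not contain $\ell_1$. By the Eberlein–Šmulian and Rosenthal theorems, it has a weakly Cauchy sequence with no weak limit. Subtracting the weak\* limit and passing to a subsequence, we get a weak\* null sequence $(w_k)$, an element $\xi\in B_{Y^*}$ and $\theta>0$ with $\xi(w_k)\ge\theta$ for all $k$.

Define $J:U\to c_0$ by $Ju=(\langle u,w_k\rangle)_k$, and let $M=J(\theta^{-1}B_U)-c_0^+$. If $\lambda\in\ell_1$ is nonnegative, then

$$\sigma_M(\lambda)=\theta^{-1}\Big\|\sum\lambda_kw_k\Big\|\ge\|\lambda\|_1.$$

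Otherwise $\sigma_M(\lambda)=+\infty$. Thus $\overline M\supset B_{c_0}$. Every $a\in c_0$ therefore satisfies $a\le Jz_1+a_1$ for some $z_1,a_1$ with $\|z_1\|\le\|a\|/\theta$ and $\|a_1\|\le\|a\|/2$. Iterating and summing, we obtain $z\in U$ with $a\le Jz$ and $\|z\|\le2\|a\|/\theta$.

Given $u\in U$, apply this with $a_k=\langle u,w_k\rangle+1/k$ for $k\ge n$ and $a_k=0$ for $k<n$. Then $\langle u-z,kw_k\rangle\le-1$ for $k\ge n$, and $\|z\|\to0$ as $n\to\infty$. Take $\ell_k=kw_k$.

(b) Let $(e_k)$ be positively shrinking, with bounded biorthogonal functionals $e_k^*\in V$. Let $C_n$ be the convex cone generated by $\{e_k:k\ge n\}$, and $C_n^\circ$ its polar cone. For $v\in V$,

$$\operatorname{dist}(v,C_n^\circ)=\sigma_{C_n\cap B}(v)\to0,$$

since otherwise $v$ would stay above a positive constant on a bounded block sequence with nonnegative coefficients. Hence $\bigcup C_n^\circ$ is dense. Set $\ell_k=k2^ke_k$ and subtract $\varepsilon\sum2^{-k}e_k^*$, as in (a). □

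**Lemma 3.2.** *Let $G$ be a convex function on $X\times U$ satisfying (Q), and let $D\subset U$ be dense. The points $(x,u,\alpha)\in\operatorname{epi}G$ with $u\in D$ are dense in $\operatorname{epi}G$.*

**Proof.** Let $(x,u,\alpha)\in\operatorname{epi}G$ and $0<\theta<1$. Choose $u'\in sB_U$ with $(1-\theta)u+\theta u'\in D$, and then $x'$ by (Q). The point $(1-\theta)(x,u,\alpha)+\theta(x',u',c)$ lies in $\operatorname{epi}G$ and tends to $(x,u,\alpha)$ as $\theta\to0$. □

Along monotone sequences, the wrong functional can be produced exactly, at every index.

**Theorem 3.3.** *Let $F$ be regular, and let $p\in\Gamma_0(X)$ and $q\in\Gamma_0(Y)$ satisfy $p\ge f$ and $q\ge d$.*

*(a) If $\dim U=\infty$, there is a decreasing sequence $F_n\to F$ with $f_n=p$ for all $n$.*

*(b) Suppose that $U$ has a separable quotient, that $F$ and $p$ are even, and that $p(0)=f(0)$. Suppose also that $p$ is the supremum of $f$ and countably many continuous affine functions, which is automatic for separable $X$. Then the $F_n$ in (a) can be taken even.*

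*(c) If $X$ contains a positively shrinking sequence, there is an increasing sequence $F_n\to F$ with $d_n=q$ for all $n$.*

*(d) Suppose that $X$ contains a shrinking sequence, that $F$ and $q$ are even, and that $q(0)=d(0)$. Suppose also that $q$ is the supremum of $d$ and countably many weak\* continuous affine functions, which is automatic for separable $U$. Then the $F_n$ in (c) can be taken even.*

**Proof.** (a) Let $p_k(x)=\sup_{\|v\|\le k}(\langle x,v\rangle-p^*(v))$. Then $p_k\uparrow p$, and $p_k(x)\le p(x_0)+k\|x-x_0\|$ for $x_0\in\operatorname{dom}p$. With $\ell_k$ and $D$ from Lemma 3.1(a), put

$$F_n(x,u)=\max\Big(F(x,u),\ \sup_{k\ge n}\big(p_k(x)+k^2\langle u,\ell_k\rangle\big)\Big).$$

These functions belong to $\Gamma_0(X\times U)$, they decrease, and $f_n=p$. If $u\in D$, the inner supremum tends to $-\infty$, so $F_n(x,u)=F(x,u)$ for large $n$. Lemma 3.2 gives the first inclusion in (1). The second holds because $F_n^*\le F^*$.

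(b) By evenness we can write

$$p=\max\Big(f,\ \sup_k\big(|\langle\cdot,v_k\rangle|-\beta_k\big)\Big),$$

with each pair $(v_k,\beta_k)$ repeated infinitely often. Note that $-\beta_k\le p(0)=F(0,0)=\min F$. Take $(u_k,w_k)$ as in (8). Choose $t_k>0$ with $\sum\|v_k\|\|u_k\|/t_k\le s/(2r)$, and define

$$Ax=\sum_kt_k^{-1}\langle x,v_k\rangle u_k,$$

$$F_n(x,u)=\max\Big(F(x,u),\ \sup_{k\ge n}\big(t_k|\langle u+Ax,w_k\rangle|-\beta_k\big)\Big).$$

The $F_n$ are even, they decrease, and $f_n=p$. If $u+Ax\in D_0$, then $F_n(x,u)=F(x,u)$ for large $n$. By Lemma 3.2, it remains to check (Q) for $G(x,b)=F(x,b-Ax)$.

Let $\|b\|\le s/2$ and $b_1=2b$. Given $b_j\in sB_U$, choose $x_j\in rB_X$ with $F(x_j,b_j)\le c$, and set $b_{j+1}=-2Ax_j\in sB_U$. The point $(x,u)=\sum_{j\ge1}2^{-j}(x_j,b_j)$ satisfies $\|x\|\le r$ and $F(x,u)\le c$. By telescoping, $u+Ax=b$, as required.

(c), (d) Apply the constructions of (a) and (b) to $F^*$, with $V$ as the space of parameters. For (c), use Lemma 3.1(b). For (d), use a shrinking sequence $(e_k)$ and its biorthogonal functionals. The analogue of (8) holds because the distance from $v$ to $\{e_k:k\ge n\}^\perp$ is the norm of $v$ on $\operatorname{span}\{e_k:k\ge n\}$, which tends to $0$. The resulting functions are weak\* lower semicontinuous, and their conjugates are the required $F_n$. □

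We call a class of sequences in $\Gamma_0(X\times U)$ *primal stable* if $f_n\to f$ whenever a sequence of the class converges to a regular $F$. We call it *dual stable* if $d_n\to d$ in the same circumstances.

**Theorem 3.4.** *For nonzero Banach spaces $X$ and $U$, the following conditions are necessary and sufficient.*

| Class of sequences | Primal stable if and only if | Dual stable if and only if |
|---|---|---|
| all | $\dim U<\infty$ | $X$ has the Schur property |
| even | $\dim U<\infty$ | $X$ has the Schur property |
| monotone | $\dim U<\infty$ | $X$ contains no positively shrinking sequence |
| monotone and even | $U$ has no separable quotient | $X$ has no infinite dimensional subspace with separable dual |

*In each stable case, the corresponding condition, (Q) or (Q\*), holds uniformly along every sequence of the class with a regular limit.*

**Proof.** *Necessity.* Take $F(x,u)=\|x\|^2+\|u\|^2$ and fix nonzero $v_0\in V$ and $u_0\in U$. Put

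$$p=f+i_{\ker v_0},\qquad q=d+i_{\{u_0\}^\perp}.$$

These functions differ from $f$ and $d$, and they meet all the requirements on $p$ and $q$ in Theorem 3.3. With (B3), this settles the last two rows.

For the first two rows, let $(w_n)\subset Y$ be a weak\* null sequence of unit vectors. Add to $F$ the indicator of

$$\{(x,u):\langle u,w_n\rangle=\langle x,v_0\rangle/n\}.$$

The lower limit of these hyperplanes is $X\times U$. Since $F$ is continuous and $F_n\ge F$, the resulting even functions satisfy $F_n\to F$, whereas $f_n=p$. If $(e_n)\subset X$ is a weakly null sequence of unit vectors, add instead to $F^*$ the indicator of $\{(v,y):\langle e_n,v\rangle=\langle u_0,y\rangle/n\}$. This gives $F_n\to F$ with $d_n=q$.

*Sufficiency.* By Lemma 2.1 it is enough to prove uniformity. Lemma 2.2 handles the cases $\dim U<\infty$ and $X$ Schur. If $(F_n)$ increases, then (1) and lower semicontinuity give $F_n\le F$, so (Q) is uniform. If it decreases, then likewise $F_n^*\le F^*$, so (Q\*) is uniform. Two cases remain.

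Suppose first that $(F_n)$ increases and (Q\*) is not uniform. The sets $L_n$ increase. Take $(e_j)$ from Lemma 2.2(b) and pass to a basic subsequence, which still satisfies (4). If $v\in\bigcup L_n$, then $\langle e_j,v\rangle\le2^{-j}$ for large $j$. A bounded block sequence $(z_i)$ has uniformly bounded coefficients. When these are nonnegative, it follows that

$$\limsup_i\langle z_i,v\rangle\le0.$$

By (3) this extends to all $v\in sB_V$, so $(z_i)$ is weakly null. Hence $(e_j)$ is positively shrinking. If the $F_n$ are even, the $L_n$ are symmetric, and $|\langle e_j,v\rangle|\le2^{-j}$ for $v\in\bigcup L_n$ and large $j$. The argument then applies to all bounded block sequences. So $(e_j)$ is shrinking, and (B3) applies.

Suppose finally that the $F_n$ are even and decreasing, and that $U$ has no separable quotient. Discarding finitely many terms, the $K_n$ are nonempty, symmetric and increasing. Let $K$ be the closed convex hull of $\bigcup2^{-n}K_n$. Its span, normed by the gauge of $K$, is a Banach space continuously embedded in $U$, and it is dense by (3). By (B1) and the open mapping theorem, $K\supset2\rho B_U$ for some $\rho>0$. On the other hand,

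$$K\subset\overline{K_n+2^{-n}(r+1)B_U}.$$

Comparing support functions gives $\overline{K_n}\supset\rho B_U$ for large $n$.

By successive approximation, every $u\in\frac\rho2B_U$ is then a sum $\sum_{j\ge1}2^{-j}b_j$ with $b_j\in K_n$. Lift each $b_j$ to a point $(x_j,b_j)$ of the closed bounded convex set $\{F_n\le c+1\}\cap(r+1)B$. The series $\sum2^{-j}(x_j,b_j)$ converges in that set, so $u\in K_n$. Thus (Q) holds uniformly. □

## 4. Examples of application

**Example 4.1.** For $X=\ell_1$ and any normed space $U$, Lemma 2.2(b) shows that a regular limit makes the equi-coercivity hypothesis of [4, Theorem 3.2] redundant.

The opposite holds when $X$ is a Banach space containing $c_0$ or an infinite dimensional reflexive subspace, such as $C[0,1]$ or $L^r[0,1]$ with $1\le r\le\infty$. Let $U\ne\{0\}$ be any Banach space, even $\mathbb R$, and let $F$ be regular. By Theorem 3.3(c), every $q\in\Gamma_0(Y)$ with $q\ge d$ is the dual functional of all the terms of an increasing sequence $F_n\to F$. This sequence satisfies (Q) uniformly.

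**Example 4.2.** Monotonicity alone can restore dual stability. Let $X$ be the Lorentz sequence space with norm $\sum x_k^\downarrow/k$, where $x^\downarrow$ is the decreasing rearrangement of $|x|$. Its unit vector basis is unconditional and weakly null. Every infinite dimensional closed subspace contains $\ell_1$ [15, section 4.e].

A positively shrinking sequence in $X$ would be weakly null, so it would have an unconditional subsequence. Splitting blocks into their positive and negative parts shows that this subsequence would be shrinking. This contradicts the presence of $\ell_1$ in its closed span.

Hence monotone sequences are dual stable on $X\times U$ for every nonzero Banach space $U$. For arbitrary sequences, by Theorem 2.5(c), every $q\in\Gamma_0(Y)$ with $q\ge d$ occurs as a limit at each regular $F$.

**Example 4.3.** The space of Gowers [12] contains neither $\ell_1$ nor an infinite dimensional subspace with separable dual. Taking it as $X$, monotone even sequences are dual stable, although no infinite dimensional subspace has the Schur property. We do not know whether the last two conditions on $X$ in Theorem 3.4 are equivalent in general. By the argument of Example 4.2, they are equivalent when $X$ has an unconditional basis.

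**Example 4.4.** Take $X=\mathbb R$. By Theorem 3.4, the following statements are equivalent.

1. For some infinite dimensional Banach space $U$, the conclusions of [4, Theorem 3.2] hold for every monotone sequence of even functions in $\Gamma_0(\mathbb R\times U)$ with a regular slice limit.
2. Some infinite dimensional Banach space has no separable quotient.

According to the recent preprint [17] (see also [1]), the second statement is independent of ZFC, relative to the consistency of a measurable cardinal. Granting that result, which is used nowhere else in this paper, the usual axioms cannot decide whether this improvement of [4, Theorem 3.2] is possible. Other equivalent forms of the second statement are collected in [10] and [19]. Without evenness, Theorem 3.3(a) rules the improvement out in ZFC.
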